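# A direct proof of the semidefinite criterion for polynomials of integrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov analysis of partial differential equations leads to inequalities $f(\mathcal I_1(u),\dots,\mathcal I_J(u))\ge0$, in which a polynomial $f$ is evaluated at integrals of polynomials in $x$, $u$ and $\nabla u$. Fantuzzi (2022) showed that such an inequality follows from a finite-dimensional certificate, which may exploit the symmetries of the problem and can be sought by semidefinite programming. We give a short proof of this result that needs neither occupation measures nor an average over the symmetry group. The certificate is evaluated at a single point: the centroid of the convex hull of the moment vectors of the symmetric copies of $u$. The argument is the same for finite and infinite groups.

## 1. Introduction

Stability and other properties of a partial differential equation can often be established by exhibiting a functional that satisfies suitable inequalities. For a single integral with polynomial integrand, these inequalities can be tested with sums of squares (SOS) (Valmorbida et al., 2016; Chernyavsky et al., 2023) or, dually, with moments of occupation measures (Korda et al., 2018). Both methods lead to semidefinite programs (SDPs). Applications to fluid flows, however, call for functionals that depend nonlinearly on several integrals (Goulart and Chernyshenko, 2012).

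Fantuzzi (2022, §§4.1–4.2) obtained a sufficient condition for the nonnegativity of such *polynomials of integrals*. His proof, the only one we know, lifts the problem to a set of measures defined by five infinite families of linear constraints. It averages these measures over the symmetry group, and must then show that the averages are invariant and satisfy all five families again. Finally, it truncates to finitely many moments and applies a matrix lemma of Scherer and Hol (2006). The average is written as a finite sum, so the infinite groups allowed in the statement need a further argument, such as Haar integration over the closure of the group.

This is the usual pattern of symmetry reduction: one shows that the relaxed problem is invariant, and then averages. It appears for SDPs in Gatermann and Parrilo (2004), for moment problems in Cimprič et al. (2009) and Riener et al. (2013), and for optimal control in Augier et al. (2023).

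Here we apply the symmetries to $u$ before relaxing. A rotated admissible function is admissible, so its moments satisfy every constraint of the relaxation, and no constraint has to be checked twice. These moment vectors form a bounded orbit in a finite-dimensional space, and the centroid of its convex hull is the required invariant point. This removes the infinite-dimensional lifting, the transformation rules for the divergence and the normal vector, and the need for a measure on the group. Besides the classical divergence theorem and elementary convexity, we use only the density and trace theorems for Sobolev spaces.

The criterion is Fantuzzi's, and the separate tools are known. The moment constraints come from Korda et al. (2018), and the fixed-point property of the centroid is classical. Convex hulls of orbits are studied by Sanyal et al. (2011) and are used by Orbanz (2024) to find invariant optimizers. The Kronecker powers that replace the Scherer–Hol lemma also appear in the certificates of Guo (2025). Our contribution is the shorter route.

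## 2. The functional inequalities

Let $\Omega\subset\mathbb R^n$ be open and bounded with smooth boundary, and let $p>1$ be an integer. For $u\in W^{1,p}(\Omega;\mathbb R^m)$, set

$$
\mathcal F(u)=f(\mathcal I_1(u),\dots,\mathcal I_J(u)),\qquad 
\mathcal I_j(u)=\int_\Omega\eta_j(x,u,\nabla u)\,dx .
$$

The admissible set $\mathcal U$ consists of those $u$ for which

$$
a(x,u,\nabla u)=0\ \text{ a.e. in }\Omega,\qquad b(x,u)=0\ \text{ a.e. on }\partial\Omega. \tag{1}
$$

We write $y\in\mathbb R^m$ and $Z\in\mathbb R^{m\times n}$ for the variables that stand for $u$ and $\nabla u$. The data are polynomial in the following sense.

- **(P1)** The functions $f,\eta_j,a,b$ are polynomials. Each of $\eta_j,a,b$ has degree at most $d$ in $x$ and at most $p$ in $(y,Z)$.
- **(P2)** A given polynomial $g(x)$ of degree at most $d$ is nonnegative on $\Omega$. The outward unit normal agrees on $\partial\Omega$ with a polynomial vector field $\hat n$.

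Let $\mathbb G$ be any subgroup of $O(n)\times O(m)$. It may be trivial, and it need not be finite or closed. An element $\sigma=(A,B)$ acts by

$$
\sigma(x,y,Z)=(Ax,\,By,\,BZA^{\mathsf T}),\qquad \sigma(x,y)=(Ax,\,By).
$$

We assume that the problem is invariant.

- **(A)** For all $\sigma=(A,B)\in\mathbb G$ and all $j$, we have $A\Omega=\Omega$, $a\circ\sigma=a$, $b\circ\sigma=b$ and $\eta_j\circ\sigma=\eta_j$.

**Problem 1 (Feasibility).** Certify that $\mathcal F\ge0$ on $\mathcal U$.

**Problem 2 (Optimization).** When $f$ is affine in a parameter vector $\lambda$, minimize a convex function of $\lambda$ subject to $\mathcal F\ge0$ on $\mathcal U$.

**Remark 3.** The setting of Fantuzzi (2022, §4) is the case in which the $\eta_j$ are monomials and $g$ defines the domain. Polynomial integrands cost nothing extra, and they admit rotation-invariant quantities such as $|\nabla u|^2$.

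## 3. Lifting via moment vectors

We attach a finite vector of moments to each function in §3.1, record its constraints in §3.2, and treat symmetries in §3.3.

### 3.1 Moment vectors

Fix an integer $\omega\ge d/2$. Let $\mathcal P$ be the space of polynomials in $(x,y,Z)$ of degree at most $2\omega$ in $x$ and at most $p$ in $(y,Z)$. Let $\mathcal P_\partial$ be the space of polynomials in $(x,y)$ of degree at most $2\omega+\deg\hat n$ in $x$ and at most $p$ in $y$. We work in the finite-dimensional space

$$
V=\mathcal P^*\times\mathcal P_\partial^* .
$$

A point $z=(\xi,\theta)\in V$ is a pair of linear functionals, and its coordinates are their values on monomials. We abbreviate $f(\xi(\eta_1),\dots,\xi(\eta_J))$ to $f(\xi)$.

The *moment vector* $z_u=(\xi_u,\theta_u)$ of $u$ is defined by

$$
\xi_u(\eta)=\int_\Omega\eta(x,u,\nabla u)\,dx,\qquad 
\theta_u(\zeta)=\int_{\partial\Omega}\zeta(x,u)\,dS,
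$$

so that $\mathcal F(u)=f(\xi_u)$.

Recall that $C^\infty(\overline\Omega)$ is dense in $W^{1,p}(\Omega)$ and that the trace map $W^{1,p}(\Omega)\to L^p(\partial\Omega)$ is bounded (Evans, 2010, §§5.3.3, 5.5). Each coordinate of $z_u$ integrates a bounded function times at most $p$ components of $u$, of $\nabla u$ or of the trace. By Hölder's inequality, $z_u$ is therefore well defined and continuous in $u\in W^{1,p}$.

### 3.2 Constraints on the moments

Let $w_0$ list the monomials of degree at most $\omega$ in $x$ and at most $\lfloor p/2\rfloor$ in $(y,Z)$. Among these, let $w_1$ list those of degree at most $\omega-\lceil\frac12\deg g\rceil$ in $x$, and let $w_2$ list those not containing $Z$. With functionals applied entrywise, consider the linear matrix inequality

$$
M(z):=\operatorname{diag}\big(\xi(w_0w_0^{\mathsf T}),\ \xi(g\,w_1w_1^{\mathsf T}),\ \theta(w_2w_2^{\mathsf T})\big)\succeq0 \tag{2}
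$$

and the affine equations

$$
\xi(\mathcal D\varphi)=\theta(\varphi\cdot\hat n), \tag{3a}
$$

$$
\xi(x^\alpha)=\int_\Omega x^\alpha\,dx,\qquad \theta(x^\alpha)=\int_{\partial\Omega}x^\alpha\,dS, \tag{3b}
$$

$$
\xi(\psi a)=0,\qquad \theta(\rho b)=0. \tag{3c}
$$

In (3a), $\varphi(x,y)$ ranges over $\mathbb R^n$-valued polynomials of degree at most $2\omega$ in $x$ and $p$ in $y$, and

$$
\mathcal D\varphi=\operatorname{tr}\big(\partial_x\varphi+(\partial_y\varphi)Z\big).
$$

In each equation of (3b) and (3c), the monomial $x^\alpha$, $\psi$ or $\rho$ is arbitrary, provided the argument of $\xi$ lies in $\mathcal P$ and that of $\theta$ lies in $\mathcal P_\partial$. Let $\mathcal K\subset V$ be the closed convex set defined by (2) and (3).

**Lemma 4.** *If $u\in\mathcal U$, then $z_u\in\mathcal K$.*

*Proof.* Each block of $M(z_u)$ is an integral of positive semidefinite (PSD) matrices, which gives (2). Equations (3b) hold by definition, and (3c) follows from (1). For smooth $u$, equation (3a) is the divergence theorem for the field $x\mapsto\varphi(x,u(x))$. It extends to all of $W^{1,p}$ by density and the continuity of $u\mapsto z_u$. ∎

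### 3.3 Symmetry via the centroid

Composition with $\sigma\in\mathbb G$ preserves $\mathcal P$ and $\mathcal P_\partial$. We can thus define linear maps on $V$ by

$$
R_\sigma(\xi,\theta)=\big(\eta\mapsto\xi(\eta\circ\sigma),\ \ \zeta\mapsto\theta(\zeta\circ\sigma)\big).
$$

They are invertible and satisfy $R_\sigma R_\tau=R_{\sigma\tau}$. The symmetry constraints are

$$
R_\sigma z=z\qquad\forall\sigma\in\mathbb G, \tag{4}
$$

and $\mathcal K_{\mathbb G}$ denotes the set of points of $\mathcal K$ that satisfy them.

**Lemma 5.** *If the orbit $\{R_\sigma z:\sigma\in\mathbb G\}$ of $z=(\xi,\theta)$ lies in $\mathcal K$, then there is $(\bar\xi,\bar\theta)\in\mathcal K_{\mathbb G}$ with $f(\bar\xi)=f(\xi)$.*

*Proof.* Let $C\subset\mathcal K$ be the closed convex hull of the orbit. It is compact, because the entries of $R_\sigma$ are polynomials in those of the orthogonal matrices $A$ and $B$. Let $\bar z=(\bar\xi,\bar\theta)\in C$ be its centroid, that is, the mean of the uniform distribution on $C$. Volume is measured in the affine hull of $C$, and a single point is its own centroid.

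Each $R_\sigma$ permutes the orbit, so it maps $C$ onto itself. An affine bijection scales all volumes by the same factor, so $R_\sigma$ preserves the uniform distribution on $C$ and fixes its mean. Hence $\bar z\in\mathcal K_{\mathbb G}$.

Since $\eta_j\circ\sigma=\eta_j$, evaluation at $\eta_j$ is a linear function on $V$ that is constant on the orbit, and therefore on $C$. Thus $\bar\xi(\eta_j)=\xi(\eta_j)$ for every $j$. ∎

## 4. Reduction to a semidefinite program

### 4.1 The polynomial inequality

**Proposition 6** (Fantuzzi, 2022, §4.1). *Assume* (P1), (P2) *and* (A). *If*

$$
f(\xi)\ge0\qquad\forall(\xi,\theta)\in\mathcal K_{\mathbb G}, \tag{5}
$$

*then $\mathcal F(u)\ge0$ for every $u\in\mathcal U$.*

*Proof.* Given $u\in\mathcal U$ and $\sigma=(A,B)\in\mathbb G$, put $v(x)=Bu(A^{\mathsf T}x)$. Then

$$
\big(Ax,\,v(Ax),\,(\nabla v)(Ax)\big)=\sigma\big(x,u(x),\nabla u(x)\big)
$$

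almost everywhere in $\Omega$, and the same relation without gradients holds for the traces. By (A), we have $v\in\mathcal U$. Since $x\mapsto Ax$ preserves volume on $\Omega$ and surface measure on $\partial\Omega$, we also have $z_v=R_\sigma z_u$.

By Lemma 4, the orbit of $z_u$ lies in $\mathcal K$. Lemma 5 and (5) now give

$$
\mathcal F(u)=f(\xi_u)=f(\bar\xi)\ge0. \qquad ∎
$$

**Remark 7.** The proof uses only that $\mathcal K$ is closed, convex and contains $z_u$ for all $u\in\mathcal U$. Neither $\mathcal K$ nor $g$ has to be invariant. One may therefore add any affine equation or linear matrix inequality satisfied by all these $z_u$, without examining how it transforms. Examples are further localizing matrices, and the known value of $\theta$ under Dirichlet conditions.

### 4.2 The semidefinite certificate

Let $M$ have $r$ rows. For an $r\times r$ symmetric matrix $P$ and a symmetric matrix $Q$ with $r\times r$ blocks $Q_{ij}$, let $\mathcal T(P,Q)$ be the matrix with entries $\operatorname{tr}(PQ_{ij})$. If $Q$ has $r^k$ rows, then $k$ applications of $\mathcal T(P,\cdot)$ produce a scalar, denoted by $\mathcal T_k(P,Q)$.

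Let $e(z)=0$ be any finite list of equations taken from (3) and (4). Since $V$ is finite-dimensional, the list can be chosen equivalent to the whole system.

**Theorem 8** (Fantuzzi, 2022, §4.2). *Assume* (P1), (P2) *and* (A). *Suppose that a polynomial vector $q(z)$ and pointwise PSD polynomial matrices $Q_k(z)$, of size $r^k\times r^k$, satisfy*

$$
f(\xi)\ \ge\ q(z)\cdot e(z)+\sum_{k=1}^N\mathcal T_k\big(M(z),Q_k(z)\big)\qquad\forall z=(\xi,\theta)\in V. \tag{6}
$$

*Then* (5) *holds, and $\mathcal F(u)\ge0$ for every $u\in\mathcal U$.*

*Proof.* For any matrix $X$ of the appropriate size,

$$
\operatorname{tr}\big(X\,\mathcal T(P,Q)\big)=\sum_{i,j}X_{ji}\operatorname{tr}(PQ_{ij})=\operatorname{tr}\big((X\otimes P)Q\big).
$$

Taking $X=1,P,\dots,P^{\otimes(k-1)}$ in turn gives $\mathcal T_k(P,Q)=\operatorname{tr}(P^{\otimes k}Q)$. If $P=SS^{\mathsf T}$ and $Q\succeq0$, this equals $\operatorname{tr}\big((S^{\otimes k})^{\mathsf T}QS^{\otimes k}\big)\ge0$.

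On $\mathcal K_{\mathbb G}$ we have $e=0$ and $M\succeq0$, so the right-hand side of (6) is nonnegative there. This proves (5), and Proposition 6 completes the proof. ∎

Theorem 8 addresses Problem 1. For Problem 2, observe that (6) is jointly affine in $\lambda$, $q$ and the $Q_k$. Fix $N$ and the polynomial degrees, and require each $Q_k$ and the difference between the two sides of (6) to be SOS. These requirements are affine equations on PSD Gram matrices, so they are the constraints of an SDP. By Theorem 8, every solution gives a feasible $\lambda$.

### 4.3 The measure-theoretic inequality

The original form of Proposition 6 also records that (5) implies the intermediate inequalities for measures. Our proof does not pass through them, but for completeness we recover them from Lemma 5. This is the only place where the transformation rules of Fantuzzi (2022, §3.3) appear.

**Proposition 9.** *Assume* (P1), (P2), (A) *and* (5). *Let $\mu$ and $\nu$ be nonnegative measures on $\overline\Omega\times\mathbb R^m\times\mathbb R^{m\times n}$ and $\partial\Omega\times\mathbb R^m$, for which the elements of $\mathcal P$ and $\mathcal P_\partial$, respectively, are integrable. If the functionals $\xi=\int\cdot\,d\mu$ and $\theta=\int\cdot\,d\nu$ satisfy* (3), *then $f(\xi)\ge0$.*

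*Proof.* By Lemma 5, it suffices to show that $R_\sigma(\xi,\theta)\in\mathcal K$ for each $\sigma=(A,B)\in\mathbb G$. The blocks in (2) are again integrals of PSD matrices, since $g(Ax)\ge0$ on $\overline\Omega$. Equations (3b) persist because $A$ preserves volume and surface measure. Equations (3c) persist because $(\psi a)\circ\sigma=(\psi\circ\sigma)a$ and $(\rho b)\circ\sigma=(\rho\circ\sigma)b$.

For (3a), put $\varphi_\sigma=A^{\mathsf T}(\varphi\circ\sigma)$. The chain rule gives

$$
\mathcal D\varphi_\sigma=\operatorname{tr}\Big(A^{\mathsf T}\big[(\partial_x\varphi+(\partial_y\varphi)Z)\circ\sigma\big]A\Big)=(\mathcal D\varphi)\circ\sigma .
$$

For $x\in\partial\Omega$ we have $\hat n(Ax)=A\hat n(x)$, so $\varphi_\sigma\cdot\hat n=(\varphi\cdot\hat n)\circ\sigma$ on the support of $\nu$. Thus (3a) for $(\xi,\theta)$ and $\varphi_\sigma$ is (3a) for $R_\sigma(\xi,\theta)$ and $\varphi$. ∎

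The measures in Fantuzzi's sets $\mathcal A$ and $\mathcal A_{\mathbb G}$ satisfy (3) for larger classes of test functions. With finiteness of the moments understood, as it is there, both sets are covered.

## 5. Examples

The first example uses a continuous symmetry group, and the second shows why (A) concerns the individual integrands. In both, $\Omega$ is the unit ball, $m=1$, $p=d=2$, $\omega=1$, $a=0$, $g=1-|x|^2$ and $\hat n=x$.

### 5.1 A Jensen–Poincaré inequality on the ball

We seek the least $\lambda$ such that

$$
\lambda\int_\Omega|\nabla u|^2\,dx-\Big(\int_\Omega u\,dx\Big)^2\ge0 \tag{7}
$$

whenever $u$ vanishes on $\partial\Omega$. The case $n=1$ is treated by Fantuzzi (2022, §5.1), whose certificate we adapt. Take $b=y$, $\eta_1=|Z|^2$, $\eta_2=y$ and $\mathbb G=O(n)\times\{1\}$, and let $e=0$ be equivalent to the whole system (3)–(4). Write

$$
s=\xi(y),\qquad c=\int_\Omega x_1^2\,dx=\frac{|\Omega|}{n+2}.
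$$

Equation (3b) gives $\xi(x_1^2)=c$. Equation (3a) with $\varphi=(x_1y,0,\dots,0)$, together with (3c), gives $\xi(x_1Z_1)=-s$. Equation (4) gives $\xi(|Z|^2)=n\,\xi(Z_1^2)$. Consequently, on the affine space $\{e=0\}$,

$$
f(\xi)=(n\lambda-c)\,\xi(Z_1^2)+c^{-1}\xi\big((cZ_1+sx_1)^2\big).
$$

The right-hand side is $\operatorname{tr}(MQ_1)$ with

$$
Q_1=(n\lambda-c)\,v_1v_1^{\mathsf T}+c^{-1}v_2v_2^{\mathsf T},
$$

where $v_1$ and $v_2$ are the coefficient vectors of $Z_1$ and $cZ_1+sx_1$ in the basis $w_0$, padded with zeros. A polynomial vanishing on the affine space $\{e=0\}$ has the form $q\cdot e$, so (6) holds with equality. Theorem 8 therefore proves (7) for

$$
\lambda\ge\frac cn=\frac{|\Omega|}{n(n+2)}.
$$

This constant is sharp, because $u=1-|x|^2$ has $\int_\Omega u\,dx=2c$ and $\int_\Omega|\nabla u|^2dx=4nc$.

### 5.2 An invariant functional with a non-invariant integrand

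Take $b=y^2$, $\mathbb G=\{I\}\times\{\pm1\}$ and $\mathcal F(u)=-(\int_\Omega u\,dx)^2$. Both $\mathcal U$ and $\mathcal F$ are invariant under $u\mapsto-u$, but the integrand $\eta_1=y$ is not. Equation (4) forces $\xi(y)=0$, so (5) holds although $\mathcal F(1-|x|^2)<0$. The invariance of the $\eta_j$, used in the last step of Lemma 5, therefore cannot be replaced by invariance of $\mathcal F$.
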